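\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\Zr}{\mathcal Z}
\newcommand{\Nr}{\mathcal N}
\newcommand{\Ar}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\zb}{\bar z}
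\newcommand{\ph}{\hat p}

\title{\bf Finite-horizon Optimal Consumption and Investment\\ with an Age-dependent Price of Income}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An investor with power utility may buy additional labor income until a fixed retirement date and must keep her wealth nonnegative. Ha and Jeon solved this problem for a constant price of income and left open the structure of the purchase region when the price depends on age. We solve it for every positive, locally Lipschitz price. At each date the purchase region is empty or a half-line, and an integral test that involves only the price and the interest rate decides which. The zero-wealth boundary is always infinitely differentiable. For a $C^1$ price the value function is a classical solution at positive wealth. For a smooth price the purchase boundary is smooth near a purchase date if and only if the net gain from a purchase has nonzero derivative there. We also find the exact asymptotic equivalent, including its constant, of the purchase boundary as it enters from infinity after a period without purchases, under nondegeneracy conditions that hold for every real analytic price. Even for a constant price only an upper bound was known, and it exceeds the true size by an unbounded factor. The proofs combine a hodograph construction on a moving interval with an entropy estimate for a stopping problem.
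\end{abstract}

\section{Introduction}\label{sec:intro}

A worker who cannot borrow against her wages has to pay for training out of savings, and she collects the return only until she retires. \citet{HJ} model this decision as a singular control problem. The investor consumes, trades a bond and a stock, and may irreversibly raise her income rate at a constant price $p$ per unit. Their main theorem \citep[Theorem~2.4]{HJ} describes the solution by two smooth free boundaries for the consumption--income ratio. Wealth vanishes at the lower one, $L$, and income is bought at the upper one, $H$. The boundary $H$ is finite precisely when the time to retirement $\tau$ exceeds the time $\tau_p$ at which the present value of a unit of income equals $p$. It diverges as $\tau\downarrow\tau_p$, and the theorem bounds the divergence from above.

The cost of training is not constant over a career, since subsidies and the ease of learning both change with age. In their concluding section, Ha and Jeon state that the structure of the purchase region for an age-dependent price is an open question. This paper answers the question for all positive, locally Lipschitz prices. It also replaces their upper bound by an exact equivalent.

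The relevant quantity is the net gain $G(\tau)$ from buying one unit of income $\tau$ years before retirement, compounded to the retirement date. A positive gain does not justify a purchase. If a later date offers at least the same gain, the investor waits and keeps her liquidity in the meantime. Purchases are therefore confined to the strict record times of $G^+$. Even a strict record may fail to be a purchase date, because the loss from a short delay may be too small to outweigh the remote risk of running out of wealth. With $M$ the running maximum of $G^+$, we prove that the purchase region at $\tau$ is nonempty if and only if
\[
 \int_0^\tau\Bigl(\frac1s\log^+\frac1{M(\tau)-M(\tau-s)}\Bigr)^{1/2}\dd s<\infty .
\]
Thus the set of purchase dates depends neither on preferences nor on the nonzero equity premium. The test comes from a two-sided estimate that identifies $\log H$ to leading order wherever it is large.

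The purchase boundary may now disappear and return any number of times. Nevertheless $L$ is infinitely differentiable at all times. If the price is $C^1$, the value function is a classical solution at positive wealth, also on dates at which $H$ jumps to infinity. If the price is smooth, $H$ is smooth near the purchase dates with $G'>0$, and at the remaining purchase dates it is not even Lipschitz. The optimal strategy can include lump purchases after the initial date.

Our last result concerns the entry of $H$ from infinity. For a constant price with $\tau_p<\infty$, and with the constants $a$, $b_0$, $K$ of Section~\ref{sec:model}, it reads
\begin{equation}\label{eq:intro}
 H(\tau)\sim2K\tau_p\,\ee^{-1-b_0\tau_p}\,\frac{\ee^{y}}{y},\qquad y=2\sqrt{a\tau_p\log\frac1{\tau-\tau_p}},\qquad\tau\downarrow\tau_p .
\end{equation}
The bound of \citet{HJ} is of order $\ee^y$, and no lower rate was available. The factor $1/y$ is caused by the linear decay of $L$ at retirement. For every real analytic price we obtain an exact equivalent at the first entry and at each later one.

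\paragraph{Related literature.}
The problem of \citet{Merton} with labor income and a borrowing constraint was connected with optimal stopping by \citet{HP} and \citet{EJ}. The closest work is \citet{HJ}. From it we take the model, the dual variables, the solution of the frozen-income problem, the use of the hodograph transformation of \citet{KN} with logarithmic and reciprocal barriers, and the verification by two shadow prices. Their upper boundary condition degenerates wherever $M'=0$, and we have to work without it on that set.

Boundaries that escape to infinity on a finite horizon also occur with transaction costs \citep{DY} and job switching \citep{YJ}. \citet{HJO} allow switching costs to vary in time under an assumption that makes the net gain monotone. A running record criterion was found by \citet{HJK} for a single obstacle problem generated by welfare floors, and records also appear in \citet{CHJ}. In the welfare floor problem, for risk aversion below one, the active dates are the strict records with positive derivative. Here records with zero derivative may or may not be active, which is why an integral test is needed.

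Near $H$, our dual problem has the form of the variational inequality of the inverse first-passage problem. For that problem, \citet{CCCS} and \citet{EkJ} give sufficient conditions for continuity of the boundary, the latter paper proves a stopping representation, and \citet{CCS} study higher regularity. Our upper estimate uses the entropy formula for the drift of \citet{Fo}; see also \citet{Le}. Integrals of the type in the test are familiar from the theory of Gaussian suprema \citep{Ta}.

\paragraph{Organization.}
Section~\ref{sec:model} states the results. Section~\ref{sec:construction} constructs the free boundaries, and Section~\ref{sec:purchase} analyzes the upper one. Section~\ref{sec:verification} verifies optimality and completes the proofs. Section~\ref{sec:conclusion} concludes, and the appendix proves two auxiliary lemmas.

\section{Model and main results}\label{sec:model}

\subsection{Market, income and preferences}
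The filtration is the augmented filtration of a Brownian motion $B$. The interest rate is $r>0$, and the stock has volatility $\sigma>0$ and market price of risk $\theta$. Retirement occurs at $T$. We write the price of a unit of income flow as a function $p(\tau)$ of the time to retirement.

A strategy on $[t,T]$ consists of progressively measurable consumption $c\ge0$ and stock holdings $\pi$, with $\int_t^T(c_s+\pi_s^2)\dd s<\infty$ almost surely, and an adapted, right-continuous, nondecreasing income rate $\Xi$. Given $X_{t-}=x\ge0$ and $\Xi_{t-}=\xi>0$, it is admissible if the solution of
\begin{equation}\label{eq:wealth}
 \mathrm dX_s=(rX_s+\sigma\theta\pi_s-c_s+\Xi_s)\dd s+\sigma\pi_s\dd B_s-p(T-s)\dd\Xi_s
\end{equation}
stays nonnegative. Let $\beta>0$, $\gamma>0$, $\gamma\ne1$, and put
\[
 a=\frac{\theta^2}{2\gamma^2},\qquad K=r+\frac{\beta-r}\gamma+(\gamma-1)a,\qquad b_0=r-K-a,\qquad\varphi(\tau)=\frac{1-\ee^{-r\tau}}r .
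\]

\begin{assumption}\label{ass}
$\theta\ne0$, $K>0$, and $p:[0,\infty)\to(0,\infty)$ is locally Lipschitz.
\end{assumption}

This assumption is in force throughout. With $U(c)=c^{1-\gamma}/(1-\gamma)$ and the Merton value $R(x)=K^{-\gamma}U(x)$, the value function is the supremum over admissible strategies
\[
 V(t,x,\xi)=\sup\E\Bigl[\int_t^T\ee^{-\beta(s-t)}U(c_s)\dd s+\ee^{-\beta(T-t)}R(X_T)\Bigr].
\]
By scaling, $V=\xi^{1-\gamma}v(\tau,z)$ with $\tau=T-t$ and $z=x/\xi$, where $v$ does not depend on $T$. The associated equation is
\begin{equation}\label{eq:HJB}
 \max\Bigl\{-v_\tau-\frac{\theta^2v_z^2}{2v_{zz}}+(rz+1)v_z-\beta v+\frac{\gamma\, v_z^{(\gamma-1)/\gamma}}{1-\gamma},\ (1-\gamma)v-(z+p(\tau))v_z\Bigr\}=0 .
\end{equation}
The \emph{purchase region} at $\tau$ is the set of $z>0$ at which the second term vanishes, that is, at which $V_\xi=pV_x$.

\subsection{The net gain and the effective price}
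Define
\begin{equation}\label{eq:GM}
 G(\tau)=\ee^{r\tau}\bigl(\varphi(\tau)-p(\tau)\bigr),\qquad M(\tau)=\max_{0\le s\le\tau}G(s)^+,\qquad\ph(\tau)=\varphi(\tau)-\ee^{-r\tau}M(\tau).
\end{equation}
Since $G(0)<0$, the time $\tau_p=\sup\{\tau:M(\tau)=0\}\in(0,\infty]$ is positive. The \emph{effective price} $\ph$ satisfies $0<\ph\le\min\{p,\varphi\}$ for $\tau>0$. The function
\[
 \kappa=1-r\ph-\ph'=\ee^{-r\tau}M',
\]
defined almost everywhere, is nonnegative and locally bounded. For $0\le s\le\tau$ let
\[
 \Delta_\tau(s)=M(\tau)-M(\tau-s),\qquad\ell_\tau(s)=\log^+\frac1{\Delta_\tau(s)}\in[0,\infty].
\]
Thus $\Delta_\tau(s)$ is the gain lost by refraining from purchases for $s$ years. Put
\begin{align}
 J(\tau)&=\int_0^\tau\sqrt{\ell_\tau(s)/s}\,\dd s,\qquad\qquad\TT=\{\tau>0:J(\tau)<\infty\},\label{eq:J}\\
 I(\tau)&=\sup\Bigl\{\int_0^\tau\psi\ :\ \psi\ge0,\ \int_s^\tau\psi^2\le\ell_\tau(s)\text{ for all }s\in(0,\tau)\Bigr\}.\label{eq:I}
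\end{align}
Lemma~\ref{lem:IJ} shows that $J/2\le I\le J/\log2$. We call $\tau>0$ a \emph{strict record} if $M(\tau)>M(s)$ for all $s<\tau$. Every $\tau\in\TT$ is a strict record, and therefore
\begin{equation}\label{eq:record}
 \TT\subset(\tau_p,\infty),\qquad M=G\ \text{ and }\ \ph=p\quad\text{on }\TT .
\end{equation}

\subsection{Main results}
Below, $L^0$ is the zero-wealth boundary of the problem in which income cannot be adjusted (Proposition~\ref{prop:frozen}).

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are $L\in C^\infty((0,\infty))$, a lower semicontinuous $H:(0,\infty)\to(0,\infty]$ and a positive $d\in C((0,\infty))$ such that, with $\zb=dH-p$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $0<L<\min\{1,H\}$. For $\tau\le\tau_p$ we have $L=L^0$ and $d=1/K$.
\item If $\tau\in\TT$, then $0<\zb(\tau)<\infty$, the purchase region is $[\zb(\tau),\infty)$, and on it $v=d^\gamma(z+p)^{1-\gamma}/(1-\gamma)$. If $\tau\notin\TT$, then $H(\tau)=\infty$ and the purchase region is empty.
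\item The function $v$ is continuous on $(0,\infty)\times[0,\infty)$. For $z>0$ it is locally Lipschitz, has continuous derivatives $v_z>0$ and $v_{zz}<0$, and solves \eqref{eq:HJB} almost everywhere. If $p\in C^1$, then $v\in C^{1,2}((0,\infty)^2)$ and \eqref{eq:HJB} holds everywhere in $(0,\infty)^2$.
\item $v_z(\tau,0+)=L^{-\gamma}$ and, locally uniformly in $\tau>0$,
\[
 v_{zz}(\tau,z)=-\gamma L^{-\gamma}\sqrt{\frac a{2(1-L)}}\;z^{-1/2}+O(1)\qquad(z\downarrow0).
\]
\item Let $p\in C^1$ and $\tau\in\TT$, so that $G'(\tau)\ge0$. If $G'(\tau)>0$, then $H$ is finite and continuous near $\tau$, and $H$, $d$, $\zb$ are $C^\infty$ near $\tau$ whenever $p$ is. If $G'(\tau)=0$, then
\begin{equation}\label{eq:singular}
 \limsup_{s\downarrow0}\frac{\log H(\tau)-\log H(\tau-s)}s=+\infty .
\end{equation}
\end{enumerate}
\end{theorem}

For a constant price with $rp<1$ we have $G'>0$ and $\TT=(\tau_p,\infty)$, which is the situation of \citet[Theorem~2.4]{HJ}. The next two theorems measure the size of $H$.

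\begin{theorem}\label{thm:size}
Under Assumption~\ref{ass}, for every $T>0$ and $q\in(0,1)$ there is $C$ such that
\[
 2q\sqrt a\,I(\tau)-C\le\log H(\tau)\le2\sqrt a\,I(\tau)+C,\qquad0<\tau\le T .
\]
\end{theorem}

\begin{theorem}\label{thm:entry}
Under Assumption~\ref{ass}, let $\tau_1>0$ be such that $\tau_0=\min\{s:M(s)=M(\tau_1)\}<\tau_1$. Suppose that for some $c,h_*>0$ and some integer $m\ge1$,
\begin{equation}\label{eq:order}
 M(\tau)-M(\tau')\ge c(\tau-\tau')^m,\qquad\tau_1\le\tau'\le\tau\le\tau_1+h_* .
\end{equation}
Put
\[
 y=y(\tau)=2\sqrt{a(\tau_1-\tau_0)\log\frac1{M(\tau)-M(\tau_1)}} .
\]
Then, as $\tau\downarrow\tau_1$,
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $H(\tau)\sim2K\tau_p\,\ee^{-1-b_0\tau_p}\,\ee^y/y$ if $\tau_0=0$, that is, if $\tau_1=\tau_p$;
\item $H(\tau)\sim H(\tau_0)\,\ee^{-b_0(\tau_1-\tau_0)}\,\ee^y$ if $\tau_0\in\TT$.
\end{enumerate}
In both cases $\zb(\tau)\sim d(\tau_1)H(\tau)$.
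\end{theorem}

For a constant price with $rp<1$, $M(\tau)\sim\tau-\tau_p$, and part (a) is \eqref{eq:intro}. The wealth threshold then satisfies $\zb\sim2\tau_p\ee^{-1-b_0\tau_p}\ee^y/y$.

\begin{theorem}\label{thm:optimal}
Under Assumption~\ref{ass}, $V$ is finite and is attained by the strategy \eqref{eq:controls}. This strategy keeps $c^*_s/\Xi^*_s$ between $L(T-s)$ and $H(T-s)$. It buys income only when $T-s\in\TT$, and each purchase leaves $X^*_s/\Xi^*_s=\zb(T-s)$. Terminal wealth is $c^*_T/K$.
\end{theorem}

\begin{corollary}\label{cor:analytic}
Suppose in addition that $p$ is real analytic on $[0,\infty)$. Then $\TT$ is the set of strict records. It is a locally finite union of disjoint intervals, each open on the left and, if bounded, closed on the right. At every left endpoint, part \textup{(a)} or \textup{(b)} of Theorem~\ref{thm:entry} applies. At every right endpoint $\tau_0<T-t$, the optimal strategy makes a lump purchase at time $T-\tau_0$ with positive probability.
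\end{corollary}

In calendar time, a purchase period of an analytic price therefore opens abruptly, at a finite threshold, and fades out as the threshold diverges.

\begin{remark}
For smooth prices, $\TT$ can be strictly smaller than the set of strict records. Take a smooth, strictly increasing $G<\ee^{r\tau}\varphi$ such that $G(\tau^\circ)>0$ and $G(\tau^\circ)-G(\tau^\circ-s)=\exp(-s^{-\alpha})$ for small $s>0$, where $\alpha>0$, and define $p$ by \eqref{eq:GM}. Then $\tau^\circ$ is a strict record, but it belongs to $\TT$ if and only if $\alpha<1$.
\end{remark}

\section{Construction of the free boundaries}\label{sec:construction}

Fix $T$ and $\tau_*\in(0,T)$ with $\tau_*\le\tau_p$. Up to $\tau_*$ we use the frozen-income solution. After $\tau_*$ we approximate $\ph$ by prices whose net gain is strictly increasing, solve the corresponding hodograph problems, and pass to the limit. The symbols $c,C$ denote positive constants that may depend on the model, $T$ and $\tau_*$, but not on the index of the approximation. Section~\ref{sec:proofs} shows that the result does not depend on $T$ or $\tau_*$.

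\subsection{Dual variables and the frozen-income problem}
Let $\lambda=\ee^\zeta$ stand for the consumption--income ratio. All dual functions are written in the variables $(\tau,\zeta)$. Put $\zeta_L=\log L$, $\zeta_H=\log H$ and
\[
 \PP=\partial_\tau-a\partial_{\zeta\zeta}-b_0\partial_\zeta+r,\qquad
 \Zr=\{\zeta\le\zeta_L\},\quad\Nr=\{\zeta_L<\zeta<\zeta_H\},\quad\Ar=\{\zeta\ge\zeta_H\}.
\]
To a bounded continuous function $W$ that vanishes on $\Zr$ we attach
\begin{equation}\label{eq:recon}
 \X=\int_0^\infty\ee^{s}W(\tau,\zeta-s)\dd s,\qquad Q=\gamma\int_0^\infty\ee^{-\gamma s}W(\tau,\zeta+s)\dd s,\qquad d=\int_\R\ee^{-\zeta}W\dd\zeta .
\end{equation}
Then $\X/\lambda\to d$ as $\zeta\to\infty$, and
\begin{equation}\label{eq:euler}
 \X_\zeta=\X+W,\qquad Q_\zeta=\gamma(Q-W).
\end{equation}
The function $\X$ will be the wealth--income ratio and $Q$ will be $V_\xi/V_x$. The next statement is the only result that we import from \citet{HJ}. It is contained in their Theorem~3.1 and Lemma~3.3 and does not involve the price.

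\begin{proposition}\label{prop:frozen}
The problem $\min\{\X,\PP\X-\lambda+1\}=0$, $\X(0,\cdot)=\lambda/K$, has a solution $\X^0$ with
\[
 (\lambda/K-\varphi)^+\le\X^0\le\lambda/K,\qquad-1\le\X^0_\tau\le0 .
\]
Its zero set is $\{\lambda\le L^0(\tau)\}$, where $L^0\in C^\infty((0,\infty))$, $0<L^0<1$, $L^0\le K\varphi$, and $L^0(\tau)\sim K\tau$ as $\tau\downarrow0$. For $\tau>0$, $\X^0$ is smooth on $\{\lambda\ge L^0\}$. On this set $W^0=\X^0_\zeta-\X^0$ increases strictly in $\zeta$ from $0$ to the limit $\varphi(\tau)$, with initial slope $(1-L^0)/a$. The inverse $\rho_*$ of $W^0(\tau_*,\cdot)$ is smooth on $[0,\varphi(\tau_*))$, and
\[
 c\le\rho_*'(w)\le\frac{C_0}{\varphi(\tau_*)-w}
\]
for some $c,C_0>0$.
\end{proposition}

\subsection{The hodograph problem on a moving interval}
Let $\kappa_n$ be $1/n$ plus the mollification of $\kappa$ at scale $1/n$. On $[\tau_*,T]$ we have $1/n\le\kappa_n\le\bar\kappa$ for a constant $\bar\kappa$. Define $p_n$ by
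\[
 p_n'=1-rp_n-\kappa_n,\qquad p_n(\tau_*)=\varphi(\tau_*)=\ph(\tau_*).
\]
Then $p_n\to\ph$ uniformly. After discarding finitely many $n$, we have $0<p_-\le p_n<1/r$ for a constant $p_-$. On $\mathcal D_n=\{\tau_*\le\tau\le T,\ 0\le w\le p_n(\tau)\}$ consider
\begin{gather}
 \rho_\tau=\frac{a\rho_{ww}}{\rho_w^2}-b_0-(1-rw)\rho_w,\label{eq:hodo}\\
 \rho_w=\frac a{1-\ee^\rho}\ \text{ at }w=0,\qquad\rho_w=\frac{a\gamma}{\kappa_n}\ \text{ at }w=p_n(\tau),\qquad\rho(\tau_*,\cdot)=\rho_{*,n}.\label{eq:hodoBC}
\end{gather}
Equation \eqref{eq:hodo} says that the inverse $W$ of $\rho(\tau,\cdot)$ satisfies $\PP W=1$. The initial datum is given by $\rho_{*,n}(0)=\rho_*(0)$ and
\[
 \rho_{*,n}'=\chi_n\rho_*'+(1-\chi_n)\frac{a\gamma}{\kappa_n(\tau_*)} .
\]
Here the smooth cutoff $\chi_n\in[0,1]$ vanishes near $\varphi(\tau_*)$, and it equals one outside a neighborhood of that point of length at most $\min\{1/n,C_0\kappa_n(\tau_*)/(a\gamma)\}$. Hence $\rho_{*,n}$ is smooth, satisfies both boundary conditions, and obeys $c\le\rho_{*,n}'\le C_0/(\varphi(\tau_*)-w)$.

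By a solution we mean a function that is $C^{1,2}$ up to the boundary, with $\rho_w>0$ and $\rho(\tau,0)<0$. Solutions are smooth in the interior by Schauder theory.

\begin{lemma}\label{lem:barriers}
There are $N>0$ and $\overline L<1$, independent of $n$, such that on its interval of existence every solution satisfies, with $u=1/\rho_w$,
\begin{equation}\label{eq:bounds}
 -C\le\rho\le\log\overline L+N\log\frac{p_n}{p_n-w},\qquad c\,(p_n-w)\le u\le C .
\end{equation}
If $\kappa_n\ge\kappa_0>0$ on $[\tau',\tau'']\subset[\tau_*,T]$, then also $u\ge c(\kappa_0)(\tau-\tau')$ for $\tau\in[\tau',\tau'']$, with $c(\kappa_0)>0$.
\end{lemma}

\begin{proof}
\emph{Upper barrier.} Choose $N\ge C_0$ with $rN+b_0-a/N>0$, and then $\overline L\in(L^0(\tau_*),1)$ with $N/p_-<a/(1-\overline L)$. Let $\overline\rho$ be the upper bound in \eqref{eq:bounds}. Since $1-rw-p_n'=\kappa_n+r(p_n-w)$,
\[
 \overline\rho_\tau-\frac{a\overline\rho_{ww}}{\overline\rho_w^2}+b_0+(1-rw)\overline\rho_w
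 =N\Bigl(\frac{p_n'}{p_n}+r+\frac{\kappa_n}{p_n-w}\Bigr)+b_0-\frac aN\ge\frac N{p_n}+b_0-\frac aN>0 .
\]
Initially $\rho<\overline\rho$, and $\overline\rho$ is infinite at $w=p_n$. The strict inequality excludes a first contact in the interior. A first contact at $w=0$ would give $a/(1-\overline L)=\rho_w\le\overline\rho_w\le N/p_-$, which is false.

\emph{Lower barrier.} Take a smooth $f$ on $[0,1/r]$ with $f'>0$, $f'(0)>a/(1-\overline L)$, and $f'<a\gamma/\bar\kappa$ on $[p_-,1/r]$. For large $C$, the function $f(w)-C(1+\tau)$ is a strict subsolution of \eqref{eq:hodo} that starts below $\rho$. A first contact at $w=0$ requires $\rho_w\ge f'$, and one at $w=p_n$ requires $\rho_w\le f'$. Both contradict \eqref{eq:hodoBC}.

\emph{Slopes.} Differentiating \eqref{eq:hodo} gives $\mathcal Ku=0$ for the linear operator
\[
 \mathcal K=\partial_\tau-au^2\partial_{ww}+(1-rw)\partial_w+r .
\]
At $w=0$ we have $(1-\overline L)/a\le u\le1/a$, and at $w=p_n$ we have $u=\kappa_n/(a\gamma)$. The maximum principle gives $u\le C$. For any function $P(\tau)$,
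\[
 \mathcal K(P-w)=P'+rP-1 .
\]
For $P=p_n$ this is negative, so $u\ge c_1(p_n-w)$ with $c_1=\min\{1/C_0,r(1-\overline L)/a\}$. For the last claim let $P'=1-rP$ and $P(\tau')=p_n(\tau')$. Then $P<1/r$ and $P-p_n\ge\kappa_0\varphi(\tau-\tau')$, and comparison gives $u\ge\min\{c_1,r\kappa_0/(a\gamma)\}(P-w)$.
\end{proof}

\begin{lemma}\label{lem:regularity}
Let $x$ denote either $w$ or $p_n(\tau)-w$. Suppose that a solution satisfies $|\rho|\le C_*$ and $1/C_*\le\rho_w\le C_*$ on a rectangle in the variables $(\tau,x)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item On the rectangle, $\rho$ is H\"older continuous of order $1/2$ in $\tau$.
\item The solution is smooth, and each of its derivatives is bounded, on every subrectangle that stays away from the initial side and from the lateral sides other than $x=0$.
\end{enumerate}
Given $C_*$ and the rectangles, the bounds do not depend on $n$, except that in \textup{(b)} with $x=p_n-w$ they depend on bounds for the derivatives of $\kappa_n$.
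\end{lemma}

\begin{proof}
With $j=\rho_x$, the equation reads
\[
 \rho_\tau=-a(1/j)_x+(rx+e)j-b_0,
\]
where $e=-1$ for $x=w$ and $e=\kappa_n$ for $x=p_n-w$. Let $\rho^\varepsilon(\tau)$ be the mean of $\rho$ over a fixed $x$-interval of length $\varepsilon$. On that interval $|\rho-\rho^\varepsilon|\le C\varepsilon$, and
\begin{equation}\label{eq:mean}
 |\rho^\varepsilon_\tau|\le C(1+\varepsilon^{-1}\operatorname{osc}j).
\end{equation}
Comparing two nearby times $\tau,\tau'$ with $\varepsilon=|\tau-\tau'|^{1/2}$ proves (a).

The function $j$ solves the uniformly parabolic divergence form equation $j_\tau=(aj^{-2}j_x+(rx+e)j)_x$. Its values at $x=0$ are H\"older continuous by (a) and \eqref{eq:hodoBC}. The H\"older estimate for bounded solutions of such equations \citep[Chapter~III, \S10]{LSU} bounds $j$ locally in $C^{\alpha/2,\alpha}$, up to $x=0$, for some $\alpha\in(0,1)$. For the interval $[0,\varepsilon]$ we now have $\rho^\varepsilon=\rho(\tau,0)+\frac\varepsilon2j(\tau,0)+O(\varepsilon^{1+\alpha})$. With the same choice of $\varepsilon$, \eqref{eq:mean} then bounds $\rho(\cdot,0)$ in $C^{(1+\alpha)/2}$.

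Thus $\rho$ solves a linear equation with coefficients in $C^{\alpha/2,\alpha}$ and Neumann data in $C^{(1+\alpha)/2}$. Local Schauder theory \citep[Chapter~IV]{LSU} bounds it in $C^{1+\alpha/2,2+\alpha}$. The coefficients are smooth functions of $(\tau,x,\rho_x)$ and the Neumann data are smooth functions of $(\tau,\rho)$, so each further application gains one derivative.
\end{proof}

\begin{lemma}\label{lem:existence}
Problem \eqref{eq:hodo}--\eqref{eq:hodoBC} has a solution $\rho_n$ on $\mathcal D_n$. For $\tau>\tau_*$ it is smooth up to both lateral boundaries.
\end{lemma}

\begin{proof}
In the variable $w/p_n(\tau)$ the problem is posed on $[0,1]$. We use the following local existence theorem \citep[Section~8.5.3]{Lu}. A second order equation and a first order boundary condition with smooth nonlinearities have a unique $C^{1+\alpha/2,2+\alpha}$ solution for a short time, provided that the initial datum is $C^{2+\alpha}$, satisfies the boundary condition, and makes the linearized problem parabolic and oblique. These conditions hold for $\rho_{*,n}$.

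Lemma~\ref{lem:barriers} with $\kappa_0=1/n$ bounds $\rho$, $\rho_w$ and $1/\rho_w$ up to the maximal time of existence, and it keeps $\rho(\tau,0)\le\log\overline L$. By Lemma~\ref{lem:regularity}, $\rho$ extends smoothly to that time. The local theorem applies again there, so the solution reaches $T$.
\end{proof}

\subsection{Passage to the limit and reconstruction}
On compact subsets of $\mathcal D=\{\tau_*\le\tau\le T,\ 0\le w<\ph(\tau)\}$, the bounds \eqref{eq:bounds} make Lemma~\ref{lem:regularity} applicable with $x=w$, uniformly in $n$. Along a subsequence, $\rho_n\to\rho$ locally uniformly in $\mathcal D$, and with all derivatives where $\tau>\tau_*$. Moreover $\rho(\tau_*,\cdot)=\rho_*$. For $\tau\ge\tau_*$ set
\[
 \zeta_L(\tau)=\rho(\tau,0),\qquad\zeta_H(\tau)=\sup_{w<\ph(\tau)}\rho(\tau,w)\in(-\infty,\infty].
\]
Let $W(\tau,\cdot)$ be the inverse of $\rho(\tau,\cdot)$, extended by $0$ on $\Zr$ and by $\ph(\tau)$ on $\Ar$. For $\tau\le\tau_*$ set $L=L^0$, $H=\infty$ and $W=W^0$. The two definitions agree at $\tau_*$. Define $\X$, $Q$ and $d$ by \eqref{eq:recon}, so that $\X=\X^0$ for $\tau\le\tau_*$.

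\begin{proposition}\label{prop:limit}
On $(0,T]$ the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $L$ is continuous with values in $(0,1)$, $H$ is lower semicontinuous, and $\zeta_H-\zeta_L\ge\delta_0$ for some $\delta_0>0$.
\item $W$ is continuous, $0\le W_\zeta\le C$, $\Nr=\{0<W<\ph\}$, and $W\to\ph$ as $\zeta\to\infty$. For $\tau\ne\tau_*$, $L$ is smooth and $W$ is smooth in $\Nr$ up to $\zeta_L$, where $W_\zeta=(1-L)/a$.
\item $\X,Q\in W^{1,2}_{\infty,\mathrm{loc}}((0,T]\times\R)$. In $\Nr$, $\PP\X=\lambda-1$ and $\PP Q=1$.
\item $d$ is positive and continuous. On $\Ar$, $\X=d\lambda-\ph$ and $Q=\ph$. Everywhere, $\lambda\le C(1+\X)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a), (b) Let $W_n$ be the inverse of $\rho_n$, extended by $0$ and $p_n$. By \eqref{eq:bounds}, $0\le\partial_\zeta W_n\le C$, and hence $|W_n(\tau,\rho(\tau,w))-w|\le C|\rho-\rho_n|(\tau,w)$. Using this for $w\le\ph-\varepsilon$ and monotonicity elsewhere, we see that $W_n\to W$ uniformly on $[\tau_*,T]\times\R$. For $\tau\le\tau_*$, the equation for $\X^0$ and Proposition~\ref{prop:frozen} give
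\[
 aW_\zeta=\X_\tau+K\X-\lambda+(K-r)W+1\le1+|K-r|/r\qquad\text{in }\Nr .
\]
Thus $W_\zeta\le C$ at all times, and $\zeta_H-\zeta_L\ge\ph/C$. Since $H=\infty$ up to $\tau_*$, this gives $\delta_0$. The function $\zeta_H$ is lower semicontinuous because $\rho$ is continuous on $\mathcal D$. The remaining assertions follow from the convergence of $\rho_n$ and from Proposition~\ref{prop:frozen}.

(c) Define $\X_n,Q_n$ from $W_n$ by \eqref{eq:recon}. For $\tau>\tau_*$, $W_n$ is continuous and piecewise smooth, with two smooth boundary curves, so $\X_n$ and $Q_n$ are $C^1$. Between the curves $\PP W_n=1$, and \eqref{eq:euler} yields
\[
 (\partial_\zeta-1)(\PP\X_n-\lambda+1)=0,\qquad(\partial_\zeta-\gamma)(\PP Q_n-1)=0 .
\]
At the lower curve, $\X_n$ and its first derivatives vanish and $a\partial_{\zeta\zeta}\X_n=1-\lambda$, so the first residual is zero there. At the upper curve, $Q_n=p_n$, $\partial_\tau Q_n=p_n'$, $\partial_\zeta Q_n=0$ and $a\partial_{\zeta\zeta}Q_n=-\kappa_n$, so $\PP Q_n=p_n'+\kappa_n+rp_n=1$ there. Both residuals therefore vanish between the curves.

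By \eqref{eq:euler} and \eqref{eq:bounds}, $\X_n$, $Q_n$ and their first two $\zeta$-derivatives are bounded by $C(1+\lambda)$. Between the curves the equations give the same bound for the time derivatives. Below the lower curve, $\X_n=0$ and $Q_n/\lambda^\gamma$ depends only on $\tau$. Above the upper curve, $Q_n=p_n$ and $(\X_n+p_n)/\lambda$ depends only on $\tau$. Hence the bound on the time derivatives extends to all $\zeta$. The bounds pass to the limit. So do the equations, because a compact subset of $\Nr\cap\{\tau>\tau_*\}$ lies between the curves for large $n$.

For $\tau<\tau_*$ the region $\Nr$ is invariant under translations to the right, and $\PP W=1$ there. Thus $\PP Q=1$ follows from \eqref{eq:recon}, and the derivatives are bounded as before. Since $\X$ and $Q$ are continuous across $\tau_*$, (c) follows.

(d) The first two statements follow from \eqref{eq:recon} and dominated convergence. For $\tau\le\tau_*$ the last one follows from $\X\ge\lambda/K-\varphi$. For $\tau\ge\tau_*$ and $\zeta\ge0$, \eqref{eq:bounds} gives $W\ge\ph\,(1-\ee^{-\zeta/N})$. Hence $\X\ge c$ at $\zeta=1$, and it remains to note that $\X/\lambda$ is nondecreasing in $\zeta$.
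\end{proof}

\section{The purchase boundary}\label{sec:purchase}

The construction does not say where $H$ is finite. We decide this by comparing the cost of postponing a purchase with the value of the liquidity that postponement preserves.

\subsection{A stopping inequality}
Put $\Phi=\ee^{r\tau}(\ph-Q)$ and $\Phi(0,\cdot)=0$. This function is continuous on $[0,T]\times\R$, and $0\le\Phi\le C_1$ for a constant $C_1$. By \eqref{eq:recon} and \eqref{eq:euler}, $\Phi>0$ and $\Phi_\zeta<0$ for $\zeta<\zeta_H$, while $\Phi=\Phi_\zeta=0$ on $\Ar$. Since $W_\zeta\le C$ and $\ph(\tau)\ge c\tau$,
\begin{equation}\label{eq:prize}
 \Phi(\tau,\zeta_L(\tau))\ge\gamma\int_0^\infty\ee^{-\gamma s}(\ph(\tau)-Cs)^+\dd s\ge c\tau^2 .
\end{equation}
For $\tau\in(0,T]$ and $\zeta>\zeta_L(\tau)$ let $\eta_s=\zeta+b_0s+\sqrt{2a}\,B_s$ and
\[
 \varrho_L=\tau\wedge\inf\{s<\tau:\eta_s\le\zeta_L(\tau-s)\},\qquad\varrho_H=\inf\{s:\Phi(\tau-s,\eta_s)=0\}\le\tau .
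\]

\begin{lemma}\label{lem:stop}
For every stopping time $\varrho\le\varrho_L$,
\begin{equation}\label{eq:stop}
 \Phi(\tau,\zeta)\ge\E\bigl[\Phi(\tau-\varrho,\eta_\varrho)-\Delta_\tau(\varrho)\bigr],
\end{equation}
with equality if also $\varrho\le\varrho_H$.
\end{lemma}

\begin{proof}
The derivatives of a Lipschitz function vanish almost everywhere on its zero set. Applying this to $\Phi$ and $\Phi_\zeta$, and using $\PP Q=1$ in $\Nr$, we get
\begin{equation}\label{eq:Phi}
 \Phi_\tau-a\Phi_{\zeta\zeta}-b_0\Phi_\zeta=-M'\ind_\Nr\qquad\text{a.e. in }\{\zeta>\zeta_L\}.
\end{equation}
It\^o's formula (Lemma~\ref{lem:ito}), localization and bounded convergence give
\[
 \E\Phi(\tau-\varrho,\eta_\varrho)=\Phi(\tau,\zeta)+\E\int_0^\varrho M'(\tau-s)\ind_\Nr(\tau-s,\eta_s)\dd s .
\]
The integral is at most $\Delta_\tau(\varrho)$, and it equals $\Delta_\tau(\varrho)$ when $\varrho\le\varrho_H$.
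\end{proof}

\subsection{Finiteness and size}
For $\tau\le\tau_*$ both $H$ and $I$ are infinite, so let $\tau>\tau_*$. We drop the subscript from $\Delta_\tau$ and $\ell_\tau$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:size}]
Let $0<\zeta<\zeta_H(\tau)$, and let $\varrho_0$ be the first time at which $\eta$ reaches $0$. Put $\varrho=\varrho_0\wedge\varrho_H$ and $A=\{\varrho_0<\varrho_H\}$. Since $L<1$, we have $\varrho\le\varrho_L$. Equality in \eqref{eq:stop} gives $0<C_1\Pb(A)-\E\Delta(\varrho)$. Hence $\Pb(A)>0$ and
\begin{equation}\label{eq:survival}
 \Delta(s)\,\Pb(\varrho>s)\le C_1\Pb(A),\qquad0<s<\tau .
\end{equation}

We convert this into a bound on the drift of $B$ under $\widetilde\Pb=\Pb(\,\cdot\mid A)$. Write $\Pi_s=\Pb(A\mid\mathcal F_s)=\Pb(A)+\int_0^s\phi\dd B$. Under $\widetilde\Pb$ the process $\Pi$ stays positive. With $\vartheta=\phi/\Pi$, Girsanov's theorem for absolutely continuous measures shows that $\widetilde B=B-\int_0^\cdot\vartheta\dd s$ is a $\widetilde\Pb$-Brownian motion, and
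\[
 \mathrm d\log\Pi=\vartheta\dd\widetilde B+\tfrac12\vartheta^2\dd s .
\]
Localizing the stochastic integral, and using $\Pi\le1$ and Jensen's inequality, we obtain
\[
 \frac12\widetilde\E\int_s^\tau\vartheta^2\le\widetilde\E\log\frac1{\Pi_s}\le\log\widetilde\E\frac1{\Pi_s}=\log\frac{\Pb(\Pi_s>0)}{\Pb(A)} .
\]
Since $A\in\mathcal F_\varrho$, we have $\{\Pi_s>0\}\subset A\cup\{\varrho>s\}$ up to a null set. By \eqref{eq:survival}, the function $\psi(s)=\widetilde\E|\vartheta_s|/\sqrt2$ therefore satisfies
\[
 \int_s^\tau\psi^2\le\log\Bigl(1+\frac{C_1}{\Delta(s)}\Bigr)\le\ell(s)+\log(1+C_1).
\]
Lemma~\ref{lem:IJ} gives $\int_0^\tau\psi\le I(\tau)+C$. Under $\widetilde\Pb$ the process $\eta$ reaches $0$ before $\tau$, so
\[
 \zeta\le|b_0|\tau+\sqrt{2a}\;\widetilde\E\Bigl[\sup_{s\le\tau}|\widetilde B_s|+\int_0^\tau|\vartheta_s|\dd s\Bigr]\le2\sqrt a\,I(\tau)+C .
\]
Now let $\zeta\uparrow\zeta_H(\tau)$. If $\zeta_H(\tau)\le0$ there is nothing to prove.
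\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:size}]
We construct a stopping rule that continues only while $\eta$ descends at a prescribed pace. Put $\delta=\frac14(1-q)\log(1/q)$, and let $\mathcal G$ be a standard normal variable. There is $R_0\ge6$ such that
\begin{equation}\label{eq:gauss}
 \Pb(\mathcal G\ge x-R_0)\ge\ee^{-\delta-x^2/2}\qquad(x\ge0).
\end{equation}
Indeed, for $x\le R_0/2$ it suffices that $\Pb(\mathcal G\ge-R_0/2)\ge\ee^{-\delta}$. For $x\ge3$, the density of $\mathcal G$ on $[x-2,x-1]$ is at least $\ee^{-x^2/2}$.

Let $\psi$ be bounded and satisfy the constraint in \eqref{eq:I}. For a constant $\ell_0\ge1$ to be chosen, put
\[
 s_0=\sup\{s\in(0,\tau):\ell(s)\ge\ell_0\}>0,\qquad s_j=q^js_0,\qquad e_j=\int_{s_j}^{s_{j-1}}\psi^2\quad(j\ge1).
\]
Then $e_1+\dots+e_j\le\ell(s_j)$. Since $M$ is Lipschitz, we also have $\Delta(s_j)=\ee^{-\ell(s_j)}\le\min\{\ee^{-\ell_0},Cq^j\}$. Fix $n$ and consider the independent events
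\[
 A_j=\Bigl\{\frac{B_{s_{j+1}}-B_{s_j}}{\sqrt{s_j-s_{j+1}}}\ge\sqrt{2qe_j}-R_0\Bigr\}\quad(1\le j\le n),\qquad A_{n+1}=\{B_{s_{n+1}}\le0\}.
\]
Let $A$ be their intersection. Let $\varrho'=s_j$ if $j$ is the largest index in $\{1,\dots,n\}$ for which $A_j$ fails, and $\varrho'=s_1$ if there is none. This is a stopping time, and $\{\varrho'=s_j\}\subset A_{j+1}\cap\dots\cap A_n$. By \eqref{eq:gauss}, $\Pb(\varrho'=s_j)\le2\Pb(A)\exp(j\delta+q(e_1+\dots+e_j))$. Therefore
\begin{equation}\label{eq:cost}
 \E\Delta(\varrho')\le2\Pb(A)\sum_{j\ge1}\ee^{j\delta}\Delta(s_j)^{1-q}\le2\Pb(A)\,(C\ee^{-\ell_0})^{(1-q)/2}\sum_{j\ge1}\ee^{-j\delta}.
\end{equation}

Since $s_j-s_{j+1}=q(s_{j-1}-s_j)$, the Cauchy--Schwarz inequality shows that on $A$
\[
 \eta_{s_1}\le\zeta+|b_0|T+R_0\sqrt{2a}\sum_{j\ge1}\sqrt{q^jT}-2q\sqrt a\int_{s_n}^{s_0}\psi .
\]
Also $\tau-s_1\ge(1-q)\tau_*$, and $\zeta_L$ is bounded on $[(1-q)\tau_*,T]$. Hence there is $C_2$, independent of $\tau$, $n$ and $\psi$, such that $\varrho_L\le s_1=\varrho'$ on $A$ whenever
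\[
 \zeta_L(\tau)<\zeta\le2q\sqrt a\int_{s_n}^{s_0}\psi-C_2 .
\]
For such $\zeta$, \eqref{eq:prize} and \eqref{eq:stop} with $\varrho=\varrho'\wedge\varrho_L$ give
\[
 \Phi(\tau,\zeta)\ge c(1-q)^2\tau_*^2\,\Pb(A)-\E\Delta(\varrho').
\]
By \eqref{eq:cost} this is positive for a large $\ell_0$ that does not depend on $\tau$, $n$ or $\psi$. Thus $\zeta<\zeta_H(\tau)$. Since $\zeta_L<\zeta_H$ in any case, letting $n\to\infty$ gives $\zeta_H(\tau)\ge2q\sqrt a\int_0^{s_0}\psi-C_2$. Finally $\int_{s_0}^\tau\psi\le\sqrt{\ell_0T}$ by the definition of $s_0$. Taking the supremum over $\psi$ completes the proof, because bounded functions suffice in \eqref{eq:I}.
\end{proof}

By Lemma~\ref{lem:IJ} and \eqref{eq:record}, we conclude that
\begin{equation}\label{eq:finite}
 H(\tau)<\infty\iff\tau\in\TT,\qquad\quad Q\le p,\qquad\quad\Ar=\{Q=p\}.
\end{equation}

\subsection{Entry from infinity}
We work in the setting of Theorem~\ref{thm:entry}, with $T>\tau_1$ and $g=\tau_1-\tau_0$. By \eqref{eq:finite}, $H=\infty$ on $(\tau_0,\tau_1]$. In particular $\Phi(\tau_1,\cdot)>0$, and for large $\zeta$ we may define
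\[
 \Theta(\zeta)=2\sqrt{ag\log\frac1{\Phi(\tau_1,\zeta)}} .
\]

\begin{lemma}\label{lem:tail}
As $\zeta\to\infty$,
\[
 \Theta(\zeta)=\begin{cases}\zeta+\log\zeta+1+b_0\tau_p-\log(2K\tau_p)+o(1),&\text{if }\tau_0=0,\\[2pt]
 \zeta-\zeta_H(\tau_0)+b_0g+o(1),&\text{if }\tau_0\in\TT .\end{cases}
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stop} at $\tau=\tau_1$. Since $\Delta_{\tau_1}=0$ on $[0,g]$ and $\varrho_H\ge g$,
\begin{equation}\label{eq:mart}
 \Phi(\tau_1,\zeta)=\E\Phi(\tau_1-\varrho,\eta_\varrho)\qquad\text{for all stopping times }\varrho\le g\wedge\varrho_L .
\end{equation}

\emph{Upper bounds for $\Theta$.} Let $s\in[\tau_0,\tau_1)$ be positive, let $\zeta'\in\R$, and take $\varrho=(\tau_1-s)\wedge\varrho_L$. By \eqref{eq:prize} and the monotonicity of $\Phi$,
\[
 \Phi(\tau_1,\zeta)\ge\min\{cs^2,\Phi(s,\zeta')\}\,\Pb(\eta_{\tau_1-s}\le\zeta').
\]
If $\tau_0\in\TT$, choose $s=\tau_0$ and $\zeta'=\zeta_H(\tau_0)-\varepsilon$. If $\tau_0=0$, choose $s=s_\zeta:=2\tau_p/\zeta$ and $\zeta'=\zeta_L(s_\zeta)$. In both cases the minimum is at least a constant multiple of $\zeta^{-2}$. The Gaussian tail estimate then gives
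\[
 \Theta(\zeta)\le\sqrt{\frac g{\tau_1-s}}\,\bigl(\zeta-\zeta'+b_0(\tau_1-s)\bigr)+O\Bigl(\frac{\log\zeta}\zeta\Bigr).
\]
In the first case the claim follows because $\varepsilon>0$ is arbitrary. In the second case the square root equals $1+\zeta^{-1}+O(\zeta^{-2})$, and $\zeta'=\log(2K\tau_p/\zeta)+o(1)$ by Proposition~\ref{prop:frozen}.

\emph{Lower bounds for $\Theta$.} For $t>0$, $b\in\R$ and $x\ge|b|t$,
\begin{equation}\label{eq:passage}
 \Pb\Bigl(\min_{s\le t}\bigl(x+bs+\sqrt{2a}\,B_s\bigr)\le0\Bigr)\le\exp\Bigl(-\frac{(x+bt)^2}{4at}\Bigr).
\end{equation}
This is Doob's inequality for the martingale $\exp(-\mu\sqrt{2a}B_s-a\mu^2s)$ with $\mu=(x+bt)/(2at)$, for which $\mu\ge0$ and $a\mu\ge b$. Take $\varrho=g\wedge\varrho_L$ in \eqref{eq:mart}.

If $\tau_0\in\TT$, choose $\delta\in(0,g)$ such that $\zeta_L<\zeta_H(\tau_0)$ on $[\tau_0,\tau_0+\delta]$. The integrand in \eqref{eq:mart} vanishes unless $\eta$ reaches $0$ by time $g-\delta$ or reaches $\zeta_H(\tau_0)$ by time $g$. For large $\zeta$, the bound \eqref{eq:passage} for the first event is smaller than that for the second. Hence
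\[
 \Phi(\tau_1,\zeta)\le2C_1\exp\Bigl(-\frac{(\zeta-\zeta_H(\tau_0)+b_0g)^2}{4ag}\Bigr),
\]
as required.

If $\tau_0=0$, then $\Phi(\tau_p,\zeta)\le C_1\Pb(\varrho_L<\tau_p)$. For large $\zeta$,
\[
 \zeta_L(s)\le\log(Ks_\zeta)-1+s/s_\zeta,\qquad0<s\le\tau_p .
\]
For $s\le\tau_*$ this follows from $L^0(s)\le Ks$ and the concavity of the logarithm. For $s>\tau_*$ the right side is positive. Consequently $\{\varrho_L<\tau_p\}$ is contained in the event in \eqref{eq:passage} with
\[
 t=\tau_p,\qquad b=b_0+\frac\zeta{2\tau_p},\qquad x=\frac\zeta2+1+\log\frac\zeta{2K\tau_p}.
\]
Here $x-|b|t\to\infty$ and $x+bt=\zeta+\log\zeta+1+b_0\tau_p-\log(2K\tau_p)$. This proves the remaining bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
Put $h=\tau-\tau_1$ and fix $\varepsilon\in(0,1)$. We claim that for all small $h>0$ and all $\zeta\ge1$,
\begin{align}
 \Phi(\tau_1,\zeta+\varepsilon)>2\Delta_\tau(h)&\ \Longrightarrow\ \zeta<\zeta_H(\tau),\label{eq:in}\\
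 \Phi(\tau_1,\zeta-\varepsilon)\le\tfrac12\Delta_\tau(h)&\ \Longrightarrow\ \zeta\ge\zeta_H(\tau).\label{eq:out}
\end{align}
Let $\varrho_\varepsilon$ be the exit time of $\eta$ from $(\zeta-\varepsilon,\zeta+\varepsilon)$. Its law does not depend on $\zeta$, and $h\wedge\varrho_\varepsilon\le\varrho_L$. For small $h$ we have $\Pb(\varrho_\varepsilon>h)\ge\frac12$. Then \eqref{eq:stop} with $\varrho=h\wedge\varrho_\varepsilon$ gives $\Phi(\tau,\zeta)\ge\frac12\Phi(\tau_1,\zeta+\varepsilon)-\Delta_\tau(h)$, which proves \eqref{eq:in}.

Next assume the left side of \eqref{eq:out}, and take $\varrho=h\wedge\varrho_\varepsilon\wedge\varrho_H$. In each of the three ways of stopping,
\[
 \Phi(\tau-\varrho,\eta_\varrho)\le C_1\ind_{\{\varrho=\varrho_\varepsilon\}}+\tfrac12\Delta_\tau(\varrho).
\]
By the Burkholder--Davis--Gundy inequality and \eqref{eq:order},
\[
 \Pb(\varrho=\varrho_\varepsilon)\le\varepsilon^{-2m-2}\,\E|\eta_\varrho-\zeta|^{2m+2}\le C_\varepsilon\E\varrho^{m+1}\le C_\varepsilon'h\,\E\Delta_\tau(\varrho).
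\]
Equality in \eqref{eq:stop} now gives $\Phi(\tau,\zeta)\le(C_1C_\varepsilon'h-\frac12)\E\Delta_\tau(\varrho)\le0$ for small $h$. This proves \eqref{eq:out}.

Let $\zeta^\circ(\tau)$ be the logarithm of the equivalent claimed in (a) or (b). Lemma~\ref{lem:tail} gives $\Theta(\zeta^\circ\pm\varepsilon)=y\pm\varepsilon+o(1)$. Multiplying $\Delta_\tau(h)$ by $2^{\pm1}$ changes $y$ only by $o(1)$. Hence \eqref{eq:in} applies at $\zeta^\circ-2\varepsilon$ and \eqref{eq:out} applies at $\zeta^\circ+2\varepsilon$ for small $h$. Thus $\zeta_H-\zeta^\circ\to0$. The statement on $\zb=dH-p$ follows from the continuity of $d$.
\end{proof}

\subsection{Regular and singular purchase dates}
\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(v)}]
Let $p\in C^1$, $\tau\in\TT$ and $T>\tau$.

Suppose that $G'(\tau)>0$. Then $G$ increases on some interval $[\tau-\delta,\tau+\delta]$, and $G(\tau)>M(\tau-\delta)$. Hence $M=G$ near $\tau$, and $\kappa_n\ge\kappa_0>0$ there for large $n$. By Lemma~\ref{lem:barriers}, the functions $\rho_n$, $\partial_w\rho_n$ and $1/\partial_w\rho_n$ are uniformly bounded on $0\le w\le p_n$ for times close to $\tau$. Apply Lemma~\ref{lem:regularity}(a) with $x=p_n-w$ and let $n\to\infty$. It follows that $\rho$ extends continuously to $w=\ph$ near $\tau$, with trace $\zeta_H$. If $p$ is smooth near $\tau$, the derivatives of $\kappa_n$ are uniformly bounded near $\tau$, and part (b) of that lemma makes the extension smooth. Then $H$, $d=\int_0^{\ph}\ee^{-\rho}\dd w$ and $\zb$ are smooth near $\tau$.

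Suppose that $G'(\tau)=0$. Then $\Delta_\tau(s)\le G(\tau)-G(\tau-s)=o(s)$. If \eqref{eq:singular} fails, there are $C_3,\delta>0$ with $\zeta_H(\tau-s)\ge\zeta_H(\tau)-C_3s$ for $0\le s\le\delta$. At time $\tau-s$ use the coordinate $x=\zeta_H(\tau)-C_3s-\zeta$. After decreasing $\delta$, the rectangle $\{0\le s\le\delta,\ 0<x\le\delta\}$ lies in $\Nr$. There $\Phi_x$ is a positive solution of a homogeneous parabolic equation with constant coefficients. It dominates a nontrivial, nonnegative smooth solution with zero lateral values. Hopf's lemma gives $\Phi_x\ge cx$, and hence $\Phi\ge cx^2/2$, for $s,x\in[0,\delta/2]$.

Start $\eta$ at $\zeta_H(\tau)$. Its $x$-coordinate is $-(C_3+b_0)s-\sqrt{2a}B_s$. Stop at time $s$, or earlier if this coordinate leaves $(-\delta/2,\delta/2)$. For small $s$, the probability that it has not left and exceeds $\sqrt s$ at time $s$ is bounded below. Thus \eqref{eq:stop} gives $0\ge cs-\Delta_\tau(s)$, a contradiction.
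\end{proof}

\section{Optimal strategy and proofs of the main results}\label{sec:verification}

The verification follows the shadow price method of \citet[Section~4]{HJ}. We give the details because the upper barrier is now only semicontinuous and income may jump.

\subsection{The candidate strategy}
By Proposition~\ref{prop:limit}, $\X(\tau,\cdot)$ increases strictly from $0$ to $\infty$ on $[\zeta_L,\infty)$. Let $\lambda(\tau,z)\ge L(\tau)$ be the value of $\lambda$ at which $\X=z$. Fix $(t,x,\xi)$ with $t<T$, and put $\zeta_{t-}=\log\lambda(T-t,x/\xi)$ and $\nu=b_0+\theta^2/\gamma$. We seek
\begin{equation}\label{eq:reflection}
 \zeta_s=\zeta_{t-}+\nu(s-t)+\frac\theta\gamma(B_s-B_t)+\Gamma^L_s-\Gamma^H_s,\qquad\zeta_L(T-s)\le\zeta_s\le\zeta_H(T-s).
\end{equation}
The regulators are to be adapted, nondecreasing and zero at $t-$, with $\Gamma^L$ continuous and $\Gamma^H$ right-continuous. The measures $\mathrm d\Gamma^L$ and $\mathrm d\Gamma^H$ are to be carried by the times at which $\zeta_s$ lies on the corresponding boundary. The controls are
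\begin{equation}\label{eq:controls}
 \Xi^*_s=\xi\ee^{\Gamma^H_s},\qquad c^*_s=\Xi^*_s\ee^{\zeta_s},\qquad\pi^*_s=\frac\theta{\gamma\sigma}\Xi^*_s\X_\zeta(T-s,\zeta_s),\qquad X^*_s=\Xi^*_s\X(T-s,\zeta_s).
\end{equation}

\begin{lemma}\label{lem:admissible}
Such regulators exist. The strategy \eqref{eq:controls} is admissible with wealth $X^*$, and $X^*_T=c^*_T/K$. With $\Sigma_s=X^*_s+p(T-s)\Xi^*_s$, the variables $\sup_s\Sigma_s^k$ and $\sup_s(c^*_s)^k$ are integrable for every $k\in\R$.
\end{lemma}

\begin{proof}
For a continuous path $\omega$, the function $f(s)=\omega_s-\zeta_H(T-s)$ is upper semicontinuous. Hence $\Gamma_s=\sup_{s'\le s}f(s')^+$ is finite and right-continuous. At each $s$ with $\Gamma_s>\Gamma_{s'}$ for all $s'<s$, semicontinuity gives $\Gamma_s=f(s)$, and these points carry $\mathrm d\Gamma$. This solves the reflection problem at the upper boundary alone.

Use this map until the path reaches $\zeta_L$. The path cannot jump across $\zeta_L$, because its jumps end on $\zeta_H$. Then use the usual Skorokhod map at $\zeta_L$ until the path reaches $\zeta_L+\delta_0/2$, and repeat. Each phase of the second kind requires an oscillation of at least $\delta_0/2$ of the continuous function $\omega-\zeta_L(T-\cdot)$. So there are finitely many phases on each compact subinterval of $[t,T)$. After $T-\tau_*$ the process $\Gamma^H$ is constant. Since $\zeta_L(0+)=-\infty$, $\Gamma^L$ is also constant near $T$ on each path. Thus $\zeta$ extends to $T$, and $|\X^0-\lambda/K|\le\varphi$ gives $X^*_T=c^*_T/K$.

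By Lemma~\ref{lem:ito}, It\^o's formula applies to $\X$ and $Q$. The same lemma shows that $(T-s,\zeta_s)\in\Nr$ for almost every $s$, since the graphs of the boundaries are null sets. From $\PP\X=\lambda-1$ and $\nu-b_0=\theta^2/\gamma$, the process $X^*$ has drift $rX^*+\sigma\theta\pi^*-c^*+\Xi^*$ and volatility $\sigma\pi^*$. The regulator $\Gamma^L$ does not contribute, because $\X_\zeta=0$ at $\zeta_L$. The continuous part of $\mathrm d\Gamma^H$ enters with the factor $\Xi^*(\X-\X_\zeta)=-p\,\Xi^*$, by \eqref{eq:record} and \eqref{eq:finite}. Consumption is continuous, since
\begin{equation}\label{eq:logc}
 \mathrm d\log c^*=\nu\dd s+\frac\theta\gamma\dd B+\mathrm d\Gamma^L .
\end{equation}
A jump of $\zeta$, including one at $t$, starts and ends in $\Ar$. There $\Sigma_s=d(T-s)\,c^*_s$, so the jump leaves $\Sigma$ unchanged. This proves \eqref{eq:wealth}, and $X^*\ge0$ by definition.

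The process $\Sigma$ is positive and continuous, with
\[
 \mathrm d\Sigma=\bigl(rX^*+\sigma\theta\pi^*-c^*+(1-p'(T-s))\Xi^*\bigr)\dd s+\sigma\pi^*\dd B .
\]
By \eqref{eq:euler} and Proposition~\ref{prop:limit}(d), each of $X^*$, $\Xi^*$, $|\pi^*|$ and $c^*$ is at most $C\Sigma$. So $\Sigma$ is a stochastic exponential with bounded coefficients, which gives its moments. Finally, $c^*\le C\Sigma$, and by \eqref{eq:logc} $c^*$ is bounded below by a geometric Brownian motion.
\end{proof}

\subsection{Shadow prices and verification}
\begin{proposition}\label{prop:verification}
The strategy \eqref{eq:controls} is optimal, and
\begin{equation}\label{eq:v}
 v(\tau,z)=\frac{\lambda^{-\gamma}\bigl(z+Q(\tau,\log\lambda)\bigr)}{1-\gamma},\qquad\lambda=\lambda(\tau,z).
\end{equation}
\end{proposition}

\begin{proof}
Put $Y_s=(c^*_s)^{-\gamma}$ and $Z_s=Y_sQ(T-s,\zeta_s)$. Then $0\le Z_s\le p(T-s)Y_s$, and $Z_T=0$ because $Q\le\varphi$. From \eqref{eq:logc}, \eqref{eq:euler} and $\PP Q=1$ in $\Nr$,
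\[
 \mathrm dY=Y\bigl((\beta-r)\dd s-\theta\dd B-\gamma\dd\Gamma^L\bigr),\qquad\mathrm dZ=(\beta Z-Y)\dd s-\theta YW\dd B .
\]
Indeed, the coefficient of $\mathrm d\Gamma^L$ in $\mathrm dZ$ is $Y(Q_\zeta-\gamma Q)=-\gamma YW$, which vanishes at $\zeta_L$. The regulator $\Gamma^H$ does not contribute, because $Q_\zeta=0$ on $\Ar$.

For an arbitrary admissible strategy define
\[
 \mathcal M_s=\ee^{-\beta(s-t)}(Y_sX_s+Z_s\Xi_s)+\int_t^s\ee^{-\beta(s'-t)}Y_{s'}c_{s'}\dd s'\ \ge0 .
\]
By the product rule, $\mathrm d\mathcal M$ is the sum of a local martingale term and
\[
 \ee^{-\beta(s-t)}\bigl[(Z_s-p(T-s)Y_s)\dd\Xi_s-\gamma Y_sX_s\dd\Gamma^L_s\bigr]\le0 .
\]
Hence $\E\mathcal M_T\le Y_tx+Z_t\xi$. For the candidate the bracket vanishes, and $\sup_s\mathcal M_s$ is integrable by Lemma~\ref{lem:admissible}, so equality holds.

We have $U'(c^*_s)=Y_s$ and $R'(X^*_T)=Y_T$. By concavity, the objective of any admissible strategy is at most that of the candidate plus $\E\mathcal M_T-Y_tx-Z_t\xi\le0$. Since $U(c^*)=Yc^*/(1-\gamma)$ and $R(X^*_T)=Y_TX^*_T/(1-\gamma)$, the optimal objective is $(Y_tx+Z_t\xi)/(1-\gamma)$. A jump at $t$ changes neither $c^*$ nor $Q$, and \eqref{eq:v} follows.
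\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:optimal}]
Let $F=(Q+\gamma\X)/(1-\gamma)$. By \eqref{eq:euler}, $F_\zeta=\gamma(F+\X)=F-Q$. Formula \eqref{eq:v} reads $v=\lambda^{-\gamma}(F+z)$, and the $\zeta$-derivative of this expression vanishes where $\X=z$. On $\{\zeta>\zeta_L\}$ we have $\X_\zeta>0$, so $(\tau,\zeta)\mapsto(\tau,\X)$ is locally bi-Lipschitz there. Therefore, for $z>0$,
\begin{equation}\label{eq:vder}
 v_z=\lambda^{-\gamma},\qquad v_{zz}=-\frac{\gamma\lambda^{-\gamma}}{\X_\zeta},\qquad v_\tau=\lambda^{-\gamma}F_\tau\ \text{ a.e.}
\end{equation}
The function $\lambda(\tau,z)$, and hence $v$, is continuous up to $z=0$.

By \eqref{eq:vder}, the value function determines $\X$, and hence $W$, $L$, $H$ and $d$. These objects therefore do not depend on $T$, on $\tau_*$ or on the subsequence. Varying $\tau_*\le\tau_p$ removes the exception in Proposition~\ref{prop:limit}(b), so $L$ is smooth on $(0,\infty)$. It also proves (i).

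Put $\mathcal R=\PP F-1-\gamma\lambda/(1-\gamma)$. Using \eqref{eq:vder} and $a\gamma^2+b_0\gamma=r-\beta$, we find that the two terms in \eqref{eq:HJB} are
\[
 -\lambda^{-\gamma}\mathcal R\qquad\text{and}\qquad\lambda^{-\gamma}(Q-p).
\]
Part (ii) now follows from \eqref{eq:finite}, Proposition~\ref{prop:limit}(d) and \eqref{eq:v}. Theorem~\ref{thm:optimal} follows from Lemma~\ref{lem:admissible} and Proposition~\ref{prop:verification}.

For (iii), note that $\mathcal R=0$ in $\Nr$. By \eqref{eq:Phi}, $\mathcal R-\mathcal R_\zeta=\PP Q-1=-\kappa\ind_\Ar$ in $\{\zeta>\zeta_L\}$, in the sense of distributions. Integrating in $\zeta$ for almost every $\tau$ gives
\[
 \mathcal R=\kappa(\tau)\bigl(\lambda/H(\tau)-1\bigr)^+\ge0\qquad\text{a.e. in }\{\zeta>\zeta_L\}.
\]
This proves \eqref{eq:HJB} almost everywhere. Now let $p\in C^1$. Since $M=G$ on $\TT$, we have $M'=G'$ almost everywhere on $\TT$, and so
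\[
 \mathcal R=\ee^{-r\tau}G'(\tau)\bigl(\lambda/H(\tau)-1\bigr)^+\qquad\text{a.e. in }\{\zeta>\zeta_L\}.
\]
The right side is continuous. At $\tau\notin\TT$ this follows from the lower semicontinuity of $H$. At $\tau\in\TT$ with $G'(\tau)=0$ it follows from $H\ge L$. At all other $\tau$ it follows from part (v), proved above. Since $F$, $F_\zeta$ and $F_{\zeta\zeta}$ are continuous, $F_\tau$ has a continuous version. Thus $v\in C^{1,2}$, and \eqref{eq:HJB} holds everywhere.

For (iv), Proposition~\ref{prop:limit}(b) shows that $\X$ is smooth up to $\zeta_L$, where $\X=\X_\zeta=0$ and $\X_{\zeta\zeta}=(1-L)/a$. Taylor's formula gives $\lambda=L+O(\sqrt z)$ and $\X_\zeta=\sqrt{2(1-L)z/a}+O(z)$, locally uniformly in $\tau$. Inserting these in \eqref{eq:vder} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
If $G$ is constant, there are no strict records. Otherwise $G'$ has finitely many zeros in each bounded interval, all of finite order. On a left neighborhood of a strict record $\tau$, the function $M$ then equals $G$ and is strictly increasing, and $\Delta_\tau(s)\ge cs^m$ for some $m$. Hence $\tau\in\TT$. The description of $\TT$ follows from the piecewise monotonicity of $G$.

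A left endpoint $\tau_1$ of a maximal interval of $\TT$ is not a strict record. So $\tau_0<\tau_1$, and $\tau_0$ is either zero or a strict record. To the right of $\tau_1$ we have $M'=G'\ge c(\tau-\tau_1)^{m-1}$ for some $m$, which implies \eqref{eq:order}.

If $\tau_0<T-t$ is a right endpoint, then $H=\infty$ on $(\tau_0,\tau_0+\delta]$ for a small $\delta$. Put $s=T-\tau_0$. By \eqref{eq:reflection},
\[
 \zeta_{s-}\ge\zeta_{s-\delta}+\nu\delta+\frac\theta\gamma(B_s-B_{s-\delta}).
\]
With positive probability this exceeds the finite number $\zeta_H(\tau_0)$, and then $\Xi^*$ jumps at $s$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The construction uses the price only through the running maximum $M$. Two price schedules with the same $M$ therefore have the same value function. In particular, a training subsidy at a given age has no effect unless it raises the net gain above zero and above the gain available at every later age. A subsidy for older workers can eliminate purchases at younger ages, even though those purchases still have positive net present value.

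Prices that jump or are random are not covered, and we have not treated logarithmic utility. At an entry that violates \eqref{eq:order}, or for which $\tau_0>0$ lies outside $\TT$, we obtain only the estimate of Theorem~\ref{thm:size}. Whether that estimate holds with $q=1$ is left open.

\appendix
\section{Two auxiliary lemmas}

For a nonincreasing $\ell:(0,\tau)\to[0,\infty]$, let $J[\ell]$ and $I[\ell]$ be given by \eqref{eq:J} and \eqref{eq:I} with $\ell$ in place of $\ell_\tau$. By monotone convergence, the supremum defining $I[\ell]$ is the same over bounded functions and over $[0,\infty]$-valued functions.

\begin{lemma}\label{lem:IJ}
We have $\frac12J[\ell]\le I[\ell]\le J[\ell]/\log2$. Moreover $I[\ell+k]\le I[\ell]+\sqrt{k\tau}$ for every constant $k>0$.
\end{lemma}

\begin{proof}
Let $\psi$ satisfy the constraint, and extend it by zero beyond $\tau$. Then $\int_s^{2s}\psi\le\sqrt{s\ell(s)}$. Integrating against $\mathrm ds/s$ over $(0,\tau)$ gives $\log2\int\psi\le J[\ell]$.

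Conversely, for $x>0$ let $s_x$ be the length of the interval $\{\ell>x^2\}$, and put
\[
 \psi=\int_0^\infty s_x^{-1/2}\ind_{(0,s_x)}\dd x,
\]
where the integrand is zero if $s_x=0$. By Minkowski's inequality, $\|\psi\|_{L^2(s,\tau)}\le|\{x:s_x>s\}|\le\sqrt{\ell(s)}$. By Fubini's theorem, $\int\psi=\int_0^\infty\sqrt{s_x}\dd x=\frac12J[\ell]$.

Finally, let a bounded $\psi$ satisfy the constraint for $\ell+k$, and let $s'$ be the least $s\ge0$ with $\int_s^\tau\psi^2\le k$. Then $\psi\ind_{(0,s')}$ satisfies the constraint for $\ell$, and $\int_{s'}^\tau\psi\le\sqrt{k\tau}$.
\end{proof}

The second lemma is a version of the generalized It\^o formula of \citet{Kr} that allows a singular drift.

\begin{lemma}\label{lem:ito}
Let $\omega_s=\sigma_0B_s+\Gamma_s$ on $[0,T]$, where $\sigma_0\ne0$ and $\Gamma$ is adapted, right-continuous and of finite variation. Then $(s,\omega_s)$ almost surely spends zero time in any given Lebesgue null set. Moreover, It\^o's formula holds for $f(s,\omega_s)$ whenever $f\in W^{1,2}_{\infty,\mathrm{loc}}$.
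\end{lemma}

\begin{proof}
For a smooth, compactly supported $\chi\ge0$, let $\Psi_s+\frac12\sigma_0^2\Psi_{\zeta\zeta}=-\chi$ and $\Psi(T,\cdot)=0$. The heat kernel and its space derivative belong to $L^{4/3}((0,T)\times\R)$, so $|\Psi|+|\Psi_\zeta|\le C\|\chi\|_{L^4}$. Let $\varrho_n$ be the minimum of $T$ and the first time at which the variation of $\Gamma$ exceeds $n$. It\^o's formula for $\Psi$ on $[0,\varrho_n)$ gives
\[
 \E\int_0^{\varrho_n}\chi(s,\omega_s)\dd s\le C(1+n)\|\chi\|_{L^4}.
\]
This estimate extends to all Borel $\chi\ge0$, which proves the first assertion. The mollifications of $f$ converge locally uniformly together with their first space derivatives. Their time derivatives and second space derivatives converge in $L^4_{\mathrm{loc}}$. After localization, the estimate lets us pass to the limit in It\^o's formula.
\end{proof}

\end{document}
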